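# On the rate of global well-posedness of convex semi-infinite set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how fast the efficient values of a semi-infinite set optimization problem move when its objective and constraints are perturbed. We consider convex problems with a compact decision set, compact convex values in $\mathbb R^l$ and a uniform Slater condition, under the upper or the lower set order. No converse property and no condition on the efficient set is imposed. We construct an increasing family of sets of efficient solutions whose values are dense among the efficient values. A perturbation of size $\delta$ within this class moves the values of each set by $O(\delta\log(1/\delta)(\log\log(1/\delta))^2)$ in a mean distance between sets. We then prove lower bounds when the decision set is the Hilbert cube. No choice of nonempty sets of efficient solutions is Lipschitz stable, and no choice that retains the minimizers of the mean scalarization has the rate $o(\delta\log(1/\delta))$. For choices of the latter kind, the critical Hölder exponent in the Hausdorff distance is $1/l$ for the upper order and $2/(l+1)$ for the lower order.

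**Keywords** Semi-infinite set optimization · Efficient solution · Global well-posedness · Error bound · Hölder stability

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31 · 90C34

## 1 Introduction

Well-posedness, in the sense of Tykhonov (1966) or Zolezzi (1996), asks that approximate solutions of nearby problems approach the solutions of a given problem. When the data come from measurements or from a discretization, one also needs to know how large an error in the solutions a given error in the data can cause.

In set optimization, the values of the objective are compared by the set orders of Kuroiwa (1998); see Hamel et al. (2015) for a survey. Well-posedness and stability of these problems have been studied by Zhang et al. (2009), Gutiérrez et al. (2016), Han and Huang (2017) and Anh et al. (2020), among others. The central difficulty is that a limit of efficient solutions may be only weakly efficient. It is usually avoided by an assumption on the efficient set, or by one that makes the two kinds of solutions coincide.

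Duy and Long (2023) set out to remove such assumptions for semi-infinite problems. They proved global well-posedness under perturbations for objectives with a strong converse property, and proposed an image space approach as a further direction. Their theorem gives no rate. Moreover, its conclusion can fail for linear problems without that property (Example 1 below). One is therefore led to two questions. How much of the efficient set is stable without any such hypothesis, and at what rate?

The closest earlier results concern vector optimization. Attouch and Riahi (1993) studied the stability of Ekeland points and cone extremal points. Lucchetti and Miglierina (2004) proved convergence results for convex problems. Bednarczuk (2007) obtained Hölder estimates under growth conditions on the efficient set. In general, the closure of the efficient set is a discontinuous function of a convex set (Legrand and Touati 2007). The principle of Ekeland (1974) shows that a properly efficient point survives a perturbation, but with a worse trade-off bound, so it does not give the continuity of any one solution map. Selecting single points meets another obstacle: the best Lipschitz constant of a selector of convex sets grows with the dimension (Przesławski and Yost 1989), and set optimization involves infinitely many criteria.

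We address both questions for convex problems with a compact decision set, compact convex values in $\mathbb R^l$ and a uniform Slater condition. We define sets $E_\lambda$ of efficient solutions whose values converge to the family of all efficient values as $\lambda\to\infty$. Values are compared in a mean distance and in the Hausdorff distance, both taken modulo the ordering cone. For a perturbation of size $\delta$, the results are as follows.

| Distance | Rate for $E_\lambda$ | Lower bound for rules retaining the mean minimizers | Lower bound for all rules |
|---|---|---|---|
| Mean, both orders | $\delta\log\frac1\delta\,(\log\log\frac1\delta)^2$ | $\delta\log\frac1\delta$ | not Lipschitz |
| Hausdorff, upper order | $\delta^{1/l}$ up to logarithms | $\delta^{1/l}$ | $\delta^{2/(l+1)}$ |
| Hausdorff, lower order | $\delta^{2/(l+1)}$ up to logarithms | $\delta^{2/(l+1)}$ | $\delta^{2/(l+1)}$ |

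Here a rule assigns a nonempty set of efficient solutions to each problem. The upper bounds do not depend on the decision set or on the number of constraints. The lower bounds hold along sequences $\delta\to0$ when the decision set is the Hilbert cube. For the lower order and $l\ge4$, a second construction removes the logarithms. To our knowledge, these are the first rates for efficient sets in set optimization that need neither a growth condition nor strict convexity.

The main idea is to replace the linear trade-off bound of proper efficiency (Geoffrion 1968) by a slightly concave one. The concavity leaves a margin at every scale, and convexity of the problem turns this margin into an error bound. The use of a convex combination to absorb an error goes back to Robinson (1975) and to the work of Attouch and Wets (1993) on approximate minimizers.

Section 2 fixes the setting. Section 3 proves the error bound in the mean distance, and Sect. 4 treats the Hausdorff distance. Section 5 contains the lower bounds.

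## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B[x,r]$ for a closed ball, $H$ for the Hausdorff distance and $h_B$ for the support function of $B$. Let $l\ge2$, and let $C\subset\mathbb R^l$ and $K\subset\mathbb R^m$ be closed, convex, pointed and solid cones. We fix a unit vector $e\in\operatorname{int}C$ and denote the dual cone by $C^*$. The letters $c,c_1,c_2,\dots$ denote positive constants that depend only on $C$ and $e$; the value of $c$ may vary.

Let $A$ be a nonempty compact convex subset of a Banach space and let $T$ be a nonempty set. Let $\mathcal K$ be the family of nonempty compact convex subsets of $B[0,1]\subset\mathbb R^l$; the radius $1$ is a normalization. A *problem* is a pair $p=(f,F)$ with $f:A\times T\to\mathbb R^m$ and $F:A\to\mathcal K$. It reads

$$\text{Minimize }F(x)\text{ subject to }x\in\Omega(f),\tag{SISP}$$

where $\Omega(f)=\{x\in A:f(x,t)\in-K,\ \forall t\in T\}$. As in Duy and Long (2023), the distance between $p$ and $p'=(f',F')$ is

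$$\mathfrak d(p,p')=\sup_{A\times T}|f-f'|+\sup_{x\in A}H(F(x),F'(x)).$$

We treat the upper order (U) and the lower order (L) together:

- (U) $B\preceq B'$ means $B\subset B'-C$, and $H_C(B,B')=H(B-C,B'-C)$;
- (L) $B\preceq B'$ means $B'\subset B+C$, and $H_C(B,B')=H(B+C,B'+C)$.

A point $x\in\Omega(f)$ is *efficient* if $y\in\Omega(f)$ and $F(y)\preceq F(x)$ imply $F(x)\preceq F(y)$. The set of efficient solutions is $E(p)$.

Each compact convex set $B$ is represented by a continuous function $\varphi_B$ on a compact convex set $Z$:

- (U) $Z=\{u\in C^*:\langle u,e\rangle=1\}$, $\gamma=\max_{u\in Z}|u|$ and $\varphi_B=h_B/(2\gamma)$;
- (L) $Z=B[0,4]$, $\gamma=1$ and $\varphi_B=d(\cdot,B+C)/2$.

The first representation is the vectorization of Jahn (2015). In that case $Z$ has dimension $l-1$, and $|u|\ge1$ on $Z$.

**Lemma 1** *Let $B,B'\in\mathcal K$, $\theta\in[0,1]$ and $\varepsilon\ge0$.*

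*(a) $B\preceq B'$ if and only if $\varphi_B\le\varphi_{B'}$. Also, $B\preceq B'+\varepsilon e$ implies $\varphi_B\le\varphi_{B'}+\varepsilon$.*

*(b) $\varphi_{(1-\theta)B+\theta B'}\le(1-\theta)\varphi_B+\theta\varphi_{B'}$.*

*(c) $H_C(B,B')/(2\gamma)\le\|\varphi_B-\varphi_{B'}\|_\infty\le H_C(B,B')/2\le H(B,B')/2\le1$.*

**Proof** In case (U), the support function of $B-C$ equals $h_B$ on $C^*$ and $+\infty$ elsewhere. Hence $H_C(B,B')$ is the maximum of $|h_B-h_{B'}|$ over the unit vectors of $C^*$, and all assertions follow. In case (L), the supremum of $d(\cdot,B+C)-d(\cdot,B'+C)$ over $\mathbb R^l$ is the excess of $B'+C$ over $B+C$, and it is attained on $B'\subset Z$. This gives (a) and (c). A convex combination of nearest points gives (b). □

Let $\mu$ be the normalized Lebesgue measure on $Z$ in its affine hull. We put

$$V(B)=\int\varphi_B\,d\mu,\qquad D(B,B')=\int|\varphi_B-\varphi_{B'}|\,d\mu,\qquad N(B,B')=\max_Z(\varphi_{B'}-\varphi_B)_+ .$$

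We call $V$ the *mean scalarization* and $D$ the *mean distance*. Distances of this type were studied by Vitale (1985) and Baddeley (1992). The number $N(B,B')\in[0,1]$ is the largest loss incurred in passing from $B$ to $B'$, and it satisfies the triangle inequality.

For $X\subset A$, let $F[X]=\{F(x):x\in X\}$. The Hausdorff distances between subfamilies of $\mathcal K$ induced by $D$ and $H_C$ are denoted by $\mathbf D$ and $\mathbf H$.

**Definition 1** Let $\rho\in\,]0,1]$. A problem $p=(f,F)$ is *convex with margin $\rho$* if

(A1) $F$ is Hausdorff continuous and $F((1-\theta)x+\theta y)\preceq(1-\theta)F(x)+\theta F(y)$ for all $x,y\in A$ and $\theta\in[0,1]$;

(A2) $f(\cdot,t)$ is $K$-convex for every $t\in T$, and $\Omega(f)$ is closed;

(A3) there is $\bar x\in A$ such that $f(\bar x,t)+B[0,\rho]\subset-K$ for all $t\in T$.

The set $\Omega(f)$ is closed whenever the maps $f(\cdot,t)$ are $K$-lower semicontinuous. The next lemma is the standard Slater argument of Robinson (1975).

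**Lemma 2** *Let $p$ be convex with margin $\rho$, let $p'$ be any problem with $\mathfrak d(p,p')\le\delta\le\rho$, and put $\sigma=\delta/\rho$.*

*(a) For every $x\in\Omega(f')$ there is $y\in\Omega(f)$ with $\varphi_{F(y)}\le\varphi_{F'(x)}+\sigma$ and $\|y-x\|\le\sigma\operatorname{diam}A$.*

*(b) For every $x\in\Omega(f)$ there is $y\in\Omega(f')$ with $\varphi_{F'(y)}\le\varphi_{F(x)}+\sigma$.*

**Proof** Let $\delta_1,\delta_2$ be the two terms of $\mathfrak d(p,p')$. Set $\theta=\delta_1/\rho$ and $y=(1-\theta)x+\theta\bar x$. By (A2), the vector $f(y,t)$ in case (a), and $f'(y,t)$ in case (b), belongs to $\theta f(\bar x,t)+B[0,\delta_1]-K$. This set lies in $-K$ by (A3). By (A1) and Lemma 1, $\varphi_{F(y)}\le\varphi_{F(x)}+\theta$. Replacing $F$ by $F'$ on either side costs at most $\delta_2/2$, and $\theta+\delta_2/2\le\sigma$. □

The following example shows why one has to pass to subsets of $E(p)$.

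**Example 1** Let $C=\mathbb R^2_+$, $\Omega(f)=A=[0,1]$ and $F_\delta(x)=\{(x/2,-\delta x/2)\}$ for $\delta\in[0,1]$. The efficient set is $[0,1]$ for $\delta>0$ and $\{0\}$ for $\delta=0$. Neither the efficient solutions nor their values depend continuously on $\delta$.

## 3 Well-posedness of (SISP) in the mean distance

We first specify the rates that can be achieved.

**Definition 2** A continuous, concave, increasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$ is *admissible* if $\int_0^3dt/\omega(t)\le1$.

The number $1$ is a normalization; what matters is that the integral converges. For instance, some admissible function is a constant multiple of $t\log(1/t)(\log\log(1/t))^2$ near $0$. We fix an admissible $\omega$ and define, for $s\in[0,3]$,

$$\kappa(s)=2-\int_0^s\frac{dt}{\omega(t)},\qquad\psi(s)=s\kappa(s).$$

Since $s/\omega(s)\le\int_0^sdt/\omega(t)\le1$, we have $\omega(s)\ge s$ and $0\le\psi'\le2$. Thus $\psi$ is nondecreasing and $2$-Lipschitz, and $s\le\psi(s)\le2s$. By concavity of $\omega$, the function $t/\omega(t)$ is nondecreasing.

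**Definition 3** For $\lambda\ge0$, let $P_\lambda(p)$ be the set of $x\in\Omega(f)$ such that

$$V(F(x))-V(F(y))\le\lambda N(F(x),F(y)),\quad\forall y\in\Omega(f).$$

For $\lambda\ge1$ and $\varepsilon\ge0$, let $E^\varepsilon_\lambda(p)$ be the set of $x\in\Omega(f)$ such that

$$V(F(x))-V(F(y))\le\lambda\big(\psi(N(F(x),F(y)))+\varepsilon\big),\quad\forall y\in\Omega(f).$$

We write $E_\lambda(p)=E^0_\lambda(p)$.

The set $P_0(p)$ consists of the minimizers of the mean scalarization. The points of $P_\lambda(p)$ are properly efficient, in the sense that the mean gain is at most $\lambda$ times the largest loss.

**Proposition 3** *Let $p$ be convex with margin $\rho$ and let $\lambda\ge1$. Then $E_\lambda(p)$ is compact and*

$$\emptyset\ne P_0(p)\subset P_\lambda(p)\subset E_\lambda(p)\subset P_{2\lambda}(p)\subset E(p).$$

*Moreover, $\mathbf H(F[P_\lambda(p)],F[E(p)])\to0$ as $\lambda\to\infty$, and hence the same is true of $E_\lambda(p)$.*

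**Proof** Compactness and nonemptiness follow from the continuity of $F$. If $x\in P_{2\lambda}(p)$, $y\in\Omega(f)$ and $F(y)\preceq F(x)$, then $\varphi_{F(y)}\le\varphi_{F(x)}$ and $V(F(x))\le V(F(y))$. The two continuous functions therefore coincide, so $x\in E(p)$. The other inclusions follow from $s\le\psi(s)\le2s$.

Let $x\in E(p)$, and let $z_\lambda$ minimize $V(F(y))+\lambda N(F(x),F(y))$ over $y\in\Omega(f)$. The triangle inequality gives $z_\lambda\in P_\lambda(p)$, and comparison with $y=x$ gives $N(F(x),F(z_\lambda))\le1/\lambda$. Every cluster point $z$ as $\lambda\to\infty$ thus satisfies $F(z)\preceq F(x)$. Since $x$ is efficient, $H_C(F(z_\lambda),F(x))\to0$. The convergence is uniform because the sets $P_\lambda(p)$ increase and $F[E(p)]$ is totally bounded. □

This is a density theorem of the type of Arrow et al. (1953). We now prove the main estimate. The perturbed problem in it need not be convex or continuous.

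**Theorem 4** *Let $p$ be convex with margin $\rho$, and let $p'$ be any problem with $\mathfrak d(p,p')\le\delta$, where $0<\delta\le\rho$. Let $\lambda\ge1$ and $\varepsilon\ge0$. Then for every $x'\in E^\varepsilon_\lambda(p')$ there is $z\in E_\lambda(p)$ such that*

$$D(F'(x'),F(z))\le6\lambda\,\omega(6\delta/\rho+\varepsilon).$$

**Proof** Put $\sigma=\delta/\rho$, $\eta=6\sigma+\varepsilon$ and $r=\omega(\eta)$. Since $D\le1$ and $E_\lambda(p)\neq\emptyset$, we may assume that $r\le1$. Then $0<\eta\le r$. For $y\in\Omega(f)$, define the gain and the loss

$$g(y)=V(F'(x'))-V(F(y)),\qquad n(y)=N(F'(x'),F(y)).$$

By (A1) and Lemma 1, both functions are continuous, $g$ is concave and $n$ is convex. We proceed in three steps.

*Step 1. We construct $z$.* Given $y\in\Omega(f)$, Lemma 2(b) provides $y'\in\Omega(f')$ with $\varphi_{F'(y')}\le\varphi_{F(y)}+\sigma$. Testing $x'\in E^\varepsilon_\lambda(p')$ with $y'$ gives $g(y)-\sigma\le\lambda(\psi(n(y)+\sigma)+\varepsilon)$. Hence

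$$g(y)\le\lambda\big(\psi(n(y))+3\sigma+\varepsilon\big),\quad\forall y\in\Omega(f).\tag{1}$$

Lemma 2(a) provides $y_0\in\Omega(f)$ with $n(y_0)\le\sigma$ and $g(y_0)\ge-\sigma$. Let $z$ maximize $g$ on the nonempty compact set $\{y\in\Omega(f):n(y)\le\sigma+r\}$.

*Step 2. We show that $z\in E_\lambda(p)$.* Take $y\in\Omega(f)$ and put $s=N(F(z),F(y))$. Then $n(y)\le\sigma+r+s$. For $\theta=r/(r+s)$, convexity gives $n((1-\theta)y_0+\theta y)\le\sigma+r$. The choice of $z$ and the concavity of $g$ therefore yield

$$g(z)\ge\theta g(y)-(1-\theta)\sigma.$$

By (1), $g(y)+\sigma\le\lambda(\psi(r+s)+\eta)$. Consequently,

$$g(y)-g(z)\le\frac{s}{r+s}\,(g(y)+\sigma)\le\lambda s\Big(\kappa(r+s)+\frac{\eta}{r+s}\Big).\tag{2}$$

Since $r+s\ge\eta$ and $t/\omega(t)$ is nondecreasing,

$$\kappa(s)-\kappa(r+s)\ge\frac{r}{\omega(r+s)}\ge\frac{r}{r+s}\cdot\frac{\eta}{\omega(\eta)}=\frac{\eta}{r+s}.$$

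The right-hand side of (2) is thus at most $\lambda\psi(s)$. Its left-hand side equals $V(F(z))-V(F(y))$, so $z\in E_\lambda(p)$.

*Step 3. We estimate the distance.* Integrating the identity $|t|=t+2(-t)_+$ and using (1), we obtain

$$D(F'(x'),F(z))\le g(z)+2n(z)\le\lambda(2r+5\sigma+\varepsilon)+2(\sigma+r)\le6\lambda r.$$

This completes the proof. □

The same parameter $\lambda$ appears on both sides of Theorem 4. This is what makes two-sided estimates possible.

**Corollary 5** *Let $p,p',\delta$ and $\lambda$ be as in Theorem 4, and put $\sigma=\delta/\rho$.*

*(a) If $p'$ is also convex with margin $\rho$, then $\mathbf D(F[E_\lambda(p)],F'[E_\lambda(p')])\le6\lambda\,\omega(6\sigma)$.*

*(b) For arbitrary $p'$, one has $\mathbf D(F[E_\lambda(p)],F'[E^{6\sigma}_\lambda(p')])\le6\lambda\,\omega(12\sigma)$.*

**Proof** For (a), apply Theorem 4 in both directions. In (b), one direction is Theorem 4. For the other, let $x\in E_\lambda(p)$, and choose $x'\in\Omega(f')$ with $\varphi_{F'(x')}\le\varphi_{F(x)}+\sigma$. For $y'\in\Omega(f')$, choose $y\in\Omega(f)$ with $\varphi_{F(y)}\le\varphi_{F'(y')}+\sigma$. Then $N(F(x),F(y))\le N(F'(x'),F'(y'))+2\sigma$, whence

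$$V(F(x))-V(F'(y'))\le\lambda\psi(N(F'(x'),F'(y')))+5\lambda\sigma.$$

This implies $x'\in E_\lambda^{6\sigma}(p')$. Taking $y'=x'$, we also get $D(F(x),F'(x'))\le5\lambda\sigma+2\sigma$, which is at most $6\lambda\omega(12\sigma)$. □

In the decision space, we obtain the sequential well-posedness of Duy and Long (2023, Definition 9) with $E_\lambda$ in place of $E$.

**Corollary 6** *Let $p$ be convex with margin $\rho$, let $\lambda\ge1$, and let $p_n=(f_n,F_n)$ be problems with $\mathfrak d(p_n,p)\to0$. Suppose that $x_n\in\Omega(f_n)$ and $F_n(x_n)\preceq F_n(s_n)+\varepsilon_ne$, where $s_n\in E_\lambda(p_n)$ and $\varepsilon_n\downarrow0$. Then a subsequence of $\{x_n\}$ converges to a point of $E_\lambda(p)$.*

**Proof** Lemma 1(a) gives $x_n\in E_\lambda^{3\varepsilon_n}(p_n)$. By Theorem 4, there are $z_n\in E_\lambda(p)$ with $D(F_n(x_n),F(z_n))\to0$. Along a subsequence, $x_n\to x$ and $z_n\to z\in E_\lambda(p)$. Lemma 2(a) shows that $x\in\Omega(f)$. Since $\varphi_{F(x)}=\varphi_{F(z)}$, we have $x\in E_\lambda(p)$. □

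**Remark 1** Corollary 5(b) and Proposition 3 give a regularization method for the whole family of efficient values. Suppose that $\mathfrak d(p_n,p)\le\delta_n\downarrow0$, and choose $\lambda_n\to\infty$ with $\lambda_n\omega(\delta_n)\to0$. Then $F_n[E_{\lambda_n}^{6\delta_n/\rho}(p_n)]$ converges to $F[E(p)]$ in $\mathbf D$.

Duy and Long allow nonconvex objectives, so our results do not contain their theorem. The next example shows that convexity cannot be omitted from Corollary 5(a), however the subsets are chosen.

**Example 2** Let $C=\mathbb R^2_+$ and $\Omega(f)=A=[0,1]$. For $s\in[-2,2]$, let the single-valued map $F_s$ run along the polygonal path from $a=(0,1)/8$ through $(5,5)/8$ to $b_s=(1+s,s)/8$, with the corner at $x=1/2$. All efficient values lie in $\{a,b_s\}$. Only $b_s$ is efficient for $s=-2$, and only $a$ is efficient for $s=2$. Since $b_s$ stays away from $a$, no nonempty set of efficient values can depend continuously on $s$.

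## 4 Well-posedness of (SISP) in the Hausdorff distance

We pass from $D$ to $H_C$ by interpolation. Inequalities of the type (a) below are due to Vitale (1985). A set $B$ is a *summand of the unit ball* if $B+B''=B[0,1]$ for some compact convex set $B''$.

**Lemma 7** *For $B,B'\in\mathcal K$, one has $H_C(B,B')\le c\,D(B,B')^\alpha$, where*

*(a) $\alpha=1/l$ in case (U);*

*(b) $\alpha=2/(l+1)$ in case (U), if $B$ and $B'$ are summands of the unit ball;*

*(c) $\alpha=2/(l+1)$ in case (L).*

**Proof** In case (U), let $\Delta=\varphi_B-\varphi_{B'}$ and $a=\|\Delta\|_\infty=|\Delta(u_0)|\le1$. For $\tau\in\,]0,1]$, the set $Z_\tau=u_0+\tau(Z-u_0)\subset Z$ has measure $\tau^{l-1}$.

(a) The function $\Delta$ is $1$-Lipschitz. Hence $|\Delta|\ge a/2$ on $Z_\tau$ for $\tau=a/(2+2\operatorname{diam}Z)$, and $D(B,B')\ge ca^l$.

(b) Both $h_B$ and $|\cdot|-h_B$ are convex, and the same holds for $B'$. So $\Delta$ differs on $Z$ from an affine function $q$ by at most $|u-u_0|^2$. All norms on the space of affine functions on $Z$ are equivalent. By rescaling, the mean of $|q|$ over $Z_\tau$ is at least $c_1|q(u_0)|=c_1a$. Thus $D(B,B')\ge\tau^{l-1}(c_1a-c_2\tau^2)$. It remains to take $\tau$ equal to a small multiple of $\sqrt a$.

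(c) Let $a=H_C(B,B')\in\,]0,2]$. By symmetry, we may assume that $d(b,B+C)=a$ for some $b\in B'$. Let $\nu$ be the unit vector pointing from the projection of $b$ onto $B+C$ towards $b$. Consider the points

$$\xi=b+t\nu+w,\qquad1\le t\le2,\quad w\perp\nu,\quad|w|^2\le a.\tag{3}$$

They belong to $Z$ and satisfy

$$d(\xi,B+C)\ge t+a,\qquad d(\xi,B'+C)\le\sqrt{t^2+a}\le t+a/2.\tag{4}$$

They fill a cylinder of measure $ca^{(l-1)/2}$, so $D(B,B')\ge ca^{(l+1)/2}$. □

Corollary 5(a) and Lemma 7 give the following result.

**Theorem 8** *Let $p,p'$ be convex with margin $\rho$, let $\mathfrak d(p,p')\le\delta$ with $0<\delta\le\rho$, and let $\lambda\ge1$. Then*

$$\mathbf H(F[E_\lambda(p)],F'[E_\lambda(p')])\le c\big(\lambda\,\omega(6\delta/\rho)\big)^\alpha,$$

*where $\alpha=1/l$ in case (U) and $\alpha=2/(l+1)$ in case (L). In case (U), one may take $\alpha=2/(l+1)$ if all values of $F$ and $F'$ are summands of the unit ball.*

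For the lower order and $l\ge4$, the logarithms can be removed. Put $W(B)=\int\varphi_B^2\,d\mu$. For $\lambda\ge0$, define $Q_\lambda(p)$ in the same way as $P_\lambda(p)$, with $W$ in place of $V$.

**Theorem 9** *Consider case (L) with $l\ge4$. Let $p,p'$ and $\delta$ be as in Theorem 8, and let $\lambda\ge0$. Then*

$$\mathbf H(F[Q_\lambda(p)],F'[Q_\lambda(p')])\le c\big((1+\lambda)\delta/\rho\big)^{2/(l+1)}.$$

*Moreover, $P_\lambda(p)\subset Q_{5\lambda+5}(p)$ and $\emptyset\ne Q_\lambda(p)\subset E(p)$. All points of $Q_0(p)$ have equivalent values.*

**Proof** We have $0\le\varphi_B\le5/2$. Hence $W(B)-W(B')\le5(V(B)-V(B')+N(B,B'))$, which gives the first inclusion. The second one and nonemptiness follow as in Proposition 3.

*Step 1. We establish the uniform convexity of $W$.* Let $\Pi,\Pi'$ be the projections onto $B+C$ and $B'+C$, and put $I=\int|\Pi-\Pi'|^2\,d\mu$. The parallelogram law gives

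$$W\big(\tfrac12(B+B')\big)\le\tfrac12\big(W(B)+W(B')\big)-I/16.\tag{5}$$

We claim that

$$I\ge c\,H_C(B,B')^{(l+1)/2}.\tag{6}$$

Use the notation of (3), and set $q=\frac12\big(d(\cdot,B+C)^2-d(\cdot,B'+C)^2\big)$. Then $\nabla q=\Pi'-\Pi$ and $|q|\le5|\Pi-\Pi'|$ on $Z$. For $t\in[1,2]$, let $G_t=\{b+t\nu+w:w\perp\nu,\ |w|^2\le2\}\subset Z$. By (4), $q\ge a/4$ on the concentric disc of radius $\sqrt a$. The Sobolev inequality in dimension $l-1\ge3$, with $k=2(l-1)/(l-3)$, yields

$$\int_{G_t}\big(|\nabla q|^2+q^2\big)\ge c\Big(\int_{G_t}|q|^k\Big)^{2/k}\ge c\,a^{2+(l-3)/2}.$$

Integration in $t$ proves (6). By (5) and (6), all points of $Q_0(p)$ have equivalent values.

*Step 2. We prove the estimate.* Let $\sigma=\delta/\rho$, $x'\in Q_\lambda(p')$ and $B'=F'(x')$. Put $J=W+\lambda N(B',\cdot)$. Then $B'$ minimizes $J$ over $F'[\Omega(f')]$. The functional $J$ is monotone, and $\varphi_{B_1}\le\varphi_{B_2}+\sigma$ implies $J(B_1)\le J(B_2)+\beta$, where $\beta=(6+\lambda)\sigma$.

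Let $z$ minimize $J\circ F$ on $\Omega(f)$, and put $B=F(z)$. The triangle inequality for $N$ gives $z\in Q_\lambda(p)$, and Lemma 2(b) gives $J(B')\le J(B)+\beta$. By Lemma 2(a), there is $y_0\in\Omega(f)$ with $B'\subset F(y_0)+C+B[0,2\sigma]$. Therefore, by (A1), Lemma 1(b) and (5),

$$J(B)\le J\big(\tfrac12(B+F(y_0))\big)\le J\big(\tfrac12(B+B')\big)+\beta\le J(B)+\tfrac32\beta-I/16.$$

Thus $I\le24\beta$. We conclude by (6) and symmetry. □

## 5 Optimality of the estimates

In this section, $A=\{x\in\ell_2:|x_i|\le1/i\}$ is the Hilbert cube. We use only convex problems with one fixed constant map $f$ of margin $1$, so that $\Omega(f)=A$. A problem on a finite-dimensional box is regarded as a problem on $A$ through a continuous affine surjection.

**Definition 4** A *rule* $S$ assigns a nonempty set $S(p)\subset E(p)$ to each such problem. It is *global* if $P_0(p)\subset S(p)$ for all $p$. Its *moduli* are

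$$\omega_S^D(\delta)=\sup_{\mathfrak d(p,p')\le\delta}\mathbf D(F[S(p)],F'[S(p')]),\qquad\omega_S^H(\delta)=\sup_{\mathfrak d(p,p')\le\delta}\mathbf H(F[S(p)],F'[S(p')]).$$

The rules $E_\lambda$ are global, and so are the rules $Q_\lambda$ for $\lambda\ge5$. Our lower bounds use an embedding of vector problems into set problems. For $y\in\mathbb R^M$, let $|y|_1=M^{-1}\sum_i|y_i|$, and write $\mathbf 1=(1,\dots,1)$.

**Lemma 10** *For either order, there are constants $c_0>0$ and $\Lambda\ge1$ with the following property. For every $M\ge1$ and $a=c_0M^{-2/(l-1)}$, there is a map $y\mapsto B(y)$ from $[-a,a]^M$ into $\mathcal K$ such that*

*(a) it is affine for Minkowski addition, its values are summands of the unit ball, and $B(y)\preceq B(y')$ if and only if $y\le y'$ componentwise;*

*(b) $H(B(y),B(y'))=H_C(B(y),B(y'))=\|y-y'\|_\infty$ and $|y-y'|_1\le\Lambda D(B(y),B(y'))$;*

*(c) there is a probability vector $\pi$ with $\pi_i\le\Lambda/M$ such that $\langle\pi,y\rangle\ge0$ implies $V(B(y))\ge V(B(0))$.*

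**Proof** We first work with $2M$ coordinates. Choose $2M$ disjoint spherical caps of radius $c_1M^{-1/(l-1)}$ in $\operatorname{int}C^*$. Choose smooth functions $\chi_i$ from the unit sphere to $[0,1]$, supported in these caps and equal to $1$ on the concentric open caps $O_i$ of half the radius. Their $C^2$ norms can be taken at most $c_2M^{2/(l-1)}$.

If $c_0$ is small and $\|y\|_\infty\le a$, then $\chi_y=\sum_iy_i\chi_i$ has a small $C^2$ norm. Hence $\frac12\pm\chi_y$ are support functions of sets in $\mathcal K$ (Schneider 2014, Sect. 2.5). Define $B(y)$ by

$$h_{B(y)}(u)=\tfrac12+\chi_y(u)\ \text{ in case (U)},\qquad h_{B(y)}(u)=\tfrac12-\chi_y(-u)\ \text{ in case (L)},$$

for $|u|=1$. This gives (a) and the equalities in (b).

In case (U), $\varphi_{B(y)}(u)=|u|(\frac12+y_i)/(2\gamma)$ when $u/|u|\in O_i$. In case (L), take $u\in O_i$. The point $-(\frac12-y_i)u$ belongs to $B(y)$, and $-u$ is an outer normal to $B(y)+C$ there. So $\varphi_{B(y)}(-tu)=(t-\frac12+y_i)/2$ for $t\in[1,4]$. In both cases, these disjoint subsets of $Z$ have measure at least $c/M$. Therefore, for some $c_3\in\,]0,1]$,

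$$D(B(y),B(y'))\ge\frac{c_3}M\sum_i|y_i-y_i'|.\tag{7}$$

Let $v$ be a subgradient at $0$ of the convex function $y\mapsto V(B(y))$. Lowering one coordinate and using (a) and (7) gives $v_i\ge c_3/M$. Raising all coordinates equally gives $\sum_iv_i\le1$. We keep the $M$ coordinates with the smallest $v_i$ and set the others to zero. For the kept coordinates, $v_i\le1/M$ and $\sum_iv_i\ge c_3$. Now (b) and (c) hold with $\Lambda=1/c_3$ and $\pi$ proportional to the kept part of $v$. □

A continuous, componentwise convex map $Y$ from a box into $[-a,a]^M$ thus defines a convex problem $F=B\circ Y$. Its efficient solutions are the Pareto minimizers of $Y$. We say that a vector $y$ is *selected* if $y=Y(x)$ for a solution $x$ chosen by $S$.

**Theorem 11** *For either order, the following assertions hold.*

*(a) Every rule satisfies $\limsup_{\delta\to0}\omega_S^D(\delta)/\delta=\infty$.*

*(b) Every global rule satisfies $\limsup_{\delta\to0}\omega_S^D(\delta)/(\delta\log(1/\delta))>0$.*

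**Proof** *Step 1. We describe a sequence of perturbations.* Let $Y_\zeta$, $\zeta\in[-r,r]^n$, be maps as above, with

$$\sup_x\|Y_\zeta(x)-Y_{\zeta'}(x)\|_\infty\le\eta\sum_k|\zeta_k-\zeta'_k|.$$

Let $\beta_1,\dots,\beta_n$ be linear forms on $\mathbb R^M$ with $|\beta_k(y)|\le2|y|_1$. Put $r_k=4^{-k}r$, and suppose that

$$\omega_S^D(\eta r_k)<\frac{r_k}{4\Lambda},\qquad k=1,\dots,n.\tag{8}$$

Start from $\zeta=0$ and any selected vector $y^0$. At stage $k$, change $\zeta_k$ from $0$ to $\pm r_k$, with the sign chosen so that $|\beta_k(y^{k-1})-\zeta_k|\ge r_k$. By (8) and Lemma 10(b), the new problem has a selected vector $y^k$ with $|y^k-y^{k-1}|_1\le r_k/4$. It follows that

$$|\beta_k(y^n)-\beta_k(y^{k-1})|\le\tfrac12\sum_{j\ge k}r_j<r_k.$$

The final problem therefore has a selected vector $y=y^n$ such that

$$\beta_k(y)\ne\zeta_k\ \text{ for all }k,\qquad\|y-y^0\|_\infty<Mr.\tag{9}$$

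*Step 2. We prove (a).* Suppose that (a) fails. Since $D\le1$, there is $L\ge1$ with $\omega_S^D(\delta)\le L\delta$ for all $\delta>0$. Put $\eta=1/(5\Lambda L)$, so that (8) holds for all $r$ and $n$.

For every probability measure $w$ on the circle, there is $k\ge1$ with

$$\Big|\int\sin(k\vartheta)\,dw(\vartheta)\Big|<\eta.\tag{10}$$

Indeed, a subsequence of the functions $\exp(\mathrm ij\vartheta)$ converges weakly in $L^2(w)$ to some $v$. The iterated limit of their inner products is the real number $\|v\|^2$. So two distinct terms have an inner product whose imaginary part is smaller than $\eta$ in absolute value, and this is (10). By weak* compactness of the set of probability measures, there is $n$ such that $k\le n$ can be chosen for every $w$.

Let $M=2n+1$, $r=a/(3n)$ and $a_k=(\sin(2\pi ki/M))_{i=1}^M$. For $x,\zeta\in[-r,r]^n$, define

$$Y_\zeta(x)=\sum_{k=1}^nx_ka_k+\eta\sum_{k=1}^n|x_k-\zeta_k|\,\mathbf 1,\qquad\beta_k(y)=\frac2M\langle a_k,y\rangle.$$

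Then $\|Y_\zeta(x)\|_\infty\le a$ and $\beta_k(Y_\zeta(x))=x_k$. By convexity, a Pareto minimizer $x$ minimizes $\langle w,Y_\zeta(\cdot)\rangle$ for some probability vector $w$. By (10), $|\langle w,a_k\rangle|<\eta$ for some $k\le n$, and this forces $x_k=\zeta_k$. This contradicts (9).

*Step 3. We prove (b).* Suppose that $S$ is global and $\omega_S^D(\delta)=o(\delta\log(1/\delta))$. Let $M=2^n$, and index the coordinates by $i\in\{-1,1\}^n$. Put

$$\beta_k(x)=\frac1M\sum_ii_kx_i,\qquad\eta=\frac\Lambda n,\qquad b=\frac a{2+2\Lambda},\qquad r=\frac bM.$$

For $x\in[-b,b]^M$ and $\zeta\in[-r,r]^n$, define

$$Y_\zeta(x)=x+\Big(\eta\sum_{k=1}^n|\beta_k(x)-\zeta_k|-\langle\pi,x\rangle\Big)\mathbf 1\in[-a,a]^M.$$

We have $\langle\pi,Y_0(x)\rangle\ge0$ and $Y_0(0)=0$. By Lemma 10(c), $x=0$ minimizes the mean scalarization for $\zeta=0$. Since $S$ is global, we may take $y^0=0$.

As $n\to\infty$, the numbers $\eta r_k$, $k\le n$, tend to zero uniformly, and $\log(1/(\eta r_k))\le cn$. Hence $\omega_S^D(\eta r_k)=o(r_k)$ uniformly in $k$, and (8) holds for large $n$. Step 1 gives $\zeta$ and a selected vector $y$ with $\|y\|_\infty<b$ and $\beta_k(y)\ne\zeta_k$ for all $k$.

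The formula for $Y_\zeta$ is unchanged when a multiple of $\mathbf 1$ is added to $x$. Therefore $Y_\zeta(y)=y$. Let $j\in\{-1,1\}^n$ be the vector of signs of $\beta_k(y)-\zeta_k$, and let $e_j$ be the corresponding coordinate vector. For small $t>0$, the point $y-te_j$ lies in the box, and this move decreases each term $|\beta_k-\zeta_k|$ by $t/M$. Thus

$$Y_\zeta(y-te_j)=y-te_j+t(\pi_j-\Lambda/M)\mathbf 1\le y-te_j.$$

So $y$ is not an efficient value, which is a contradiction. □

**Theorem 12** *The following assertions hold.*

*(a) For either order, every rule satisfies $\limsup_{\delta\to0}\omega_S^H(\delta)/\delta^{2/(l+1)}>0$. This remains true if one considers only problems whose values are summands of the unit ball.*

*(b) For the upper order, every global rule satisfies $\limsup_{\delta\to0}\omega_S^H(\delta)/\delta^{1/l}>0$.*

**Proof** (a) Apply Lemma 10 with the $M+1$ coordinates $0,\dots,M$, and put $b=a/2$. On the box $\{0\}\times[0,b]^M$, consider

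$$Y(x)=x-\frac2M\Big(\sum_ix_i\Big)\mathbf 1,\qquad Y^j(x)=x-\frac2M\Big(\sum_{i\ne j}x_i\Big)\mathbf 1,\qquad j=1,\dots,M.$$

Every Pareto minimizer $x$ of $Y$ has $x_j=b$ for some $j$. Otherwise, raising $x_1,\dots,x_M$ by the same small amount would lower every component of $Y$. Fix a solution $x$ chosen by $S$ and such an index $j$.

Every Pareto minimizer $x'$ of $Y^j$ has $x_j'=0$, because this variable enters only the $j$th component. The difference between the components $j$ and $0$ is therefore $b$ for $Y(x)$ and $0$ for $Y^j(x')$. Hence $\|Y(x)-Y^j(x')\|_\infty\ge b/2$. The two problems are at distance at most $2b/M$, so $\omega_S^H(2b/M)\ge b/2$. Since $b$ is of order $M^{-2/(l-1)}$, the assertion follows as $M\to\infty$.

(b) Fix a unit vector $\nu\in C^*$, and let $u^\perp$ denote the projection of $u$ onto $\nu^\perp$. For small $a>0$, put

$$B_1=B[0,\tfrac12]\cap\nu^\perp,\qquad B_0=\operatorname{conv}(B_1\cup\{a\nu\}).$$

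Then $h_{B_1}(u)=|u^\perp|/2$ and $h_{B_0}(u)=\max\{|u^\perp|/2,a\langle u,\nu\rangle\}$. On $Z$, these functions differ by at most $ca$, and only on a set of measure at most $ca^{l-1}$. Hence $V(B_1+\tau e)=V(B_0)$ for some $\tau\in\,]0,ca^l]$.

For $x\in[0,1]$, let

$$F(x)=(1-x)B_0+x(B_1+\tau e),\qquad F'(x)=(1-x)B_0+xB_1.$$

The function $V\circ F$ is constant, so a global rule chooses $x=0$ for $F$. The only efficient solution for $F'$ is $x=1$. The two problems are at distance $\tau$, while $H_C(B_0,B_1)\ge a$. Thus $\omega_S^H(ca^l)\ge a$. □

## 6 Conclusions

For convex semi-infinite set optimization problems with a compact decision set, compact convex values and a uniform Slater condition, the efficient values can be exhausted, up to closure, by families that are almost Lipschitz stable in the mean distance. Among global rules on the Hilbert cube, this rate is optimal up to an iterated logarithm. In the Hausdorff distance, the critical exponents for such rules are $1/l$ for the upper order and $2/(l+1)$ for the lower order. The second exponent is optimal among all rules, and it is attained when $l\ge4$.

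Some questions remain open. We do not know whether a global rule can attain the rate $\delta\log(1/\delta)$ exactly. For the upper order and rules that are not global, we have only located the critical Hausdorff exponent between $1/l$ and $2/(l+1)$. Finally, the lower bounds use decision variables of unbounded dimension, and better rates may hold on a fixed finite-dimensional decision set.

## References

Anh LQ, Duy TQ, Hien DV (2020) Stability of efficient solutions to set optimization problems. J Glob Optim 78:563–580

Arrow KJ, Barankin EW, Blackwell D (1953) Admissible points of convex sets. In: Contributions to the theory of games II. Princeton University Press, Princeton, pp 87–91

Attouch H, Riahi H (1993) Stability results for Ekeland's ε-variational principle and cone extremal solutions. Math Oper Res 18:173–201

Attouch H, Wets RJB (1993) Quantitative stability of variational systems III. ε-approximate solutions. Math Program 61:197–214

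Baddeley AJ (1992) Errors in binary images and an $L^p$ version of the Hausdorff metric. Nieuw Arch Wiskd 10:157–183

Bednarczuk EM (2007) Stability analysis for parametric vector optimization problems. Diss Math 442

Duy TQ, Long VST (2023) On global well-posedness of semi-infinite set optimization problems. Comput Appl Math 42

Ekeland I (1974) On the variational principle. J Math Anal Appl 47:324–353

Geoffrion AM (1968) Proper efficiency and the theory of vector maximization. J Math Anal Appl 22:618–630

Gutiérrez C, Miglierina E, Molho E, Novo V (2016) Convergence of solutions of a set optimization problem in the image space. J Optim Theory Appl 170:358–371

Hamel AH, Heyde F, Löhne A, Rudloff B, Schrage C (2015) Set optimization—a rather short introduction. In: Set optimization and applications—the state of the art. Springer, Berlin, pp 65–141

Han Y, Huang NJ (2017) Well-posedness and stability of solutions for set optimization problems. Optimization 66:17–33

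Jahn J (2015) Vectorization in set optimization. J Optim Theory Appl 167:783–795

Kuroiwa D (1998) The natural criteria in set-valued optimization. RIMS Kokyuroku 1031:85–90

Legrand A, Touati C (2007) How to measure efficiency? arXiv:0706.1790

Lucchetti R, Miglierina E (2004) Stability for convex vector optimization problems. Optimization 53:517–528

Przesławski K, Yost D (1989) Continuity properties of selectors and Michael's theorem. Mich Math J 36:113–134

Robinson SM (1975) An application of error bounds for convex programming in a linear space. SIAM J Control 13:271–273

Schneider R (2014) Convex bodies: the Brunn–Minkowski theory, 2nd edn. Cambridge University Press, Cambridge

Tykhonov AN (1966) On the stability of the functional optimization problem. USSR Comput Math Math Phys 6(4):28–33

Vitale RA (1985) $L_p$ metrics for compact, convex sets. J Approx Theory 45:280–287

Zhang WY, Li SJ, Teo KL (2009) Well-posedness for set optimization problems. Nonlinear Anal 71:3769–3778

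Zolezzi T (1996) Extended well-posedness of optimization problems. J Optim Theory Appl 91:257–266
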